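# A Counting Proof of Universal Consistency for Partition-Based Divergence Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the theorem of Silva and Narayanan on the strong consistency of divergence estimates built from data-dependent partitions. The estimate is bounded separately from above and from below. The upper bound follows from a moment inequality proved by double counting, without the Vapnik-Chervonenkis inequality or any other concentration inequality. The lower bound needs no uniform convergence. The same proof works under weaker hypotheses, which we illustrate with the $l_m$-spacing scheme.**

## I. Introduction

For Borel probability measures $P\ll Q$ on $\mathbb{R}^d$, with $f=dP/dQ$, the divergence is

$$D(P\|Q)=\int \log f\,dP. \tag{1}$$

It governs error exponents in hypothesis testing and large deviations, and in applications it often has to be estimated from samples.

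Wang, Kulkarni and Verdú [2] estimated (1) by histograms on intervals that hold equal numbers of samples from $Q$. Silva and Narayanan [1, Theorem 1] proved strong consistency for general data-dependent partitions. Their proof splits the error into three terms and has two substantial ingredients. One is two-sided uniform control of the cell probabilities, through Lugosi and Nobel's extension [3] of the Vapnik-Chervonenkis (VC) inequality [4]. The other is a lemma, stated there without proof, that approximates any finite partition by unions of cells. Later work on related estimates [5]–[7] also relies on VC inequalities.

The proof below needs neither ingredient, because the two directions of the error can be treated differently.

- The estimate can be too large only if the empirical measure underweights some cell. We exclude this by counting tuples of sample points (Lemma 1).
- To show that the estimate is not too small, we test it against one fixed Lipschitz function. The ordinary strong law of large numbers (SLLN) is enough for this.

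Besides the SLLN, we use only the inequalities of Jensen and Markov, the Borel-Cantelli lemma, and basic integration theory.

Both halves draw on earlier ideas. The lower bound uses the Donsker-Varadhan functional [8] in the manner of the standard proof that divergence is lower semicontinuous [9, Sec. 1.4]. We prove the part that we need. Variational formulas were applied to divergence estimation in [10]. In Lemma 1, counting traces on an enlarged sample is the idea of [4]. Computing moments of a data-dependent probability from extra samples and symmetry is a device used by Campi and Garatti [11].

We have not seen Lemma 1 in this form, but the relative VC inequality [12] would give a bound of the same order. The most elementary proof of that inequality known to us is due to Portier [13], and combines a convexity lemma, random swaps and a sub-Gaussian estimate. The proof of Lemma 1 replaces these steps with one count.

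### A. Preliminaries

Logarithms are natural and $0\log 0=0$. All partitions are finite Borel partitions of $\mathbb{R}^d$. A *partition scheme* is a sequence of rules $\pi_m$, each assigning a partition $\pi_m(y_1^m)$ to every $y_1^m=(y_1,\dots,y_m)\in\mathbb{R}^{d\cdot m}$. The cell containing $x$ is written $\pi_m(x|y_1^m)$, and $\mathcal{A}_m$ is the range of $\pi_m$.

As in [3], $\mathcal{M}(\mathcal{A}_m)$ is the supremum of the number of cells of a partition in $\mathcal{A}_m$. The *growth function* $\Delta_m^*(\mathcal{A}_m)$ is the maximum, over $z_1,\dots,z_m$, of the number of distinct families $\{A\cap\{z_1,\dots,z_m\}:A\in\pi\}$ with $\pi\in\mathcal{A}_m$.

The *trace* of a set $A$ on $(z_1,\dots,z_r)$ is the index set $\{i:z_i\in A\}$. Let $S_m$ be the largest number of distinct traces that the cells of all partitions in $\mathcal{A}_m$ leave on one $m$-tuple. Each trace is determined by a member of one of the families above, so

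$$S_m\le \mathcal{M}(\mathcal{A}_m)\,\Delta_m^*(\mathcal{A}_m). \tag{2}$$

## II. Consistency of the Data-Dependent Divergence Estimate

The setting is that of [1, Sec. II and Remark 1]. Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be mutually independent i.i.d. sequences with laws $P$ and $Q$. Let $P_n$ and $Q_m$ be the empirical measures of $X_1^n$ and $Y_1^m$. Every cell of $\pi_m(y_1^m)$ is required to contain at least one $y_i$, and the estimate is

$$\hat D_{n,m}=\sum_{A\in\pi_m(Y_1^m)}P_n(A)\log\frac{P_n(A)}{Q_m(A)}.$$

As in [1], it is taken to be a measurable function of the data.¹

**THEOREM 1** (Silva and Narayanan [1]): Let $P$ and $Q$ have Lebesgue densities, with $D(P\|Q)<\infty$. Suppose that for some $l\in(0,1)$, as $m\to\infty$:

- **a)** $m^{-l}\mathcal{M}(\mathcal{A}_m)\to0$;
- **b)** $m^{-l}\log\Delta_m^*(\mathcal{A}_m)\to0$;
- **c)** $Q_m(A)\ge k_m/m$ for every sample $y_1^m$ and every $A\in\pi_m(y_1^m)$, where $k_m/m^{(1+l)/2}$ has a finite positive limit;
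- **d)** for every $\gamma>0$, $Q\{x:\operatorname{diam}\pi_m(x|Y_1^m)>\gamma\}\to0$ almost surely.

Then, almost surely,

$$\lim_{m\to\infty}\lim_{n\to\infty}\hat D_{n,m}=D(P\|Q). \tag{3}$$

*Proof:* Write $D=D(P\|Q)$. Condition on $Y_1,Y_2,\dots$ and apply the SLLN to each of the countably many cells. Almost surely, for every $m$,

$$\lim_{n\to\infty}\hat D_{n,m}=D_m:=\sum_A P(A)\log\frac{P(A)}{Q_m(A)}. \tag{4}$$

Here and below, sums over $A$ run over the cells of $\pi_m(Y_1^m)$ with $P(A)>0$. These cells also have $Q(A)>0$. We must show that $D_m\to D$ almost surely.

**Upper bound:** Jensen's inequality for $t\log t$ under $Q(\cdot|A)$ gives $P(A)\log\frac{P(A)}{Q(A)}\le\int_A\log f\,dP$. Summing over $A$, we get

$$D_m\le D+\log\max_{A\in\pi_m(Y_1^m)}\frac{Q(A)}{Q_m(A)}. \tag{5}$$

The maximum is controlled by the following lemma, proved in Appendix I.

**LEMMA 1:** For all integers $1\le j\le m$,

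$$\mathbb{E}\max_{A\in\pi_m(Y_1^m)}\left(\frac{Q(A)}{Q_m(A)+j/m}\right)^{j}\le S_m^2 .$$

Take $j=\lceil m^l\rceil$. By Markov's inequality, the maximum in the lemma exceeds $(mS_m)^2$ with probability at most $m^{-2}$. By Borel-Cantelli and **c)**, almost surely, for all large $m$ and all cells $A$,

$$\frac{Q(A)}{Q_m(A)}\le (mS_m)^{2/j}\left(1+\frac{j}{k_m}\right). \tag{6}$$

We have $\log(mS_m)=o(j)$ by (2), **a)** and **b)**. We have $j=o(k_m)$ because $l<(1+l)/2$. Thus the right side of (6) tends to $1$, and (5) gives $\limsup_m D_m\le D$ almost surely.

**Lower bound:** For bounded Borel $g$, put

$$F(g)=\int g\,dP-\log\int e^g\,dQ .$$

Fix a bounded Lipschitz $g$, and let $g_m$ equal $\inf_A g$ on each cell $A$ of $\pi_m(Y_1^m)$. Jensen's inequality for the logarithm gives

$$\begin{aligned}
\int g_m\,dP-D_m&=\sum_A P(A)\log\frac{Q_m(A)\,e^{\inf_A g}}{P(A)}\\
&\le\log\sum_A Q_m(A)\,e^{\inf_A g}\le\log\Big(\frac1m\sum_{i=1}^m e^{g(Y_i)}\Big).
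\end{aligned} \tag{7}$$

By the SLLN, the last expression tends to $\log\int e^g\,dQ$ almost surely.

Next, $|g(x)-g_m(x)|\le \operatorname{Lip}(g)\operatorname{diam}\pi_m(x|Y_1^m)$. So by **d)**, applied to rational $\gamma$, almost surely $g_m\to g$ in $Q$-measure. Since $P\ll Q$, this also holds in $P$-measure, and bounded convergence gives $\int g_m\,dP\to\int g\,dP$. Hence (7) yields

$$\liminf_{m\to\infty}D_m\ge F(g)\quad\text{almost surely.} \tag{8}$$

It remains to choose $g$. Let $h_K$ be $\log f$ clipped to $[-K,K]$. Since $|h_K|\le|\log f|\in L^1(P)$ and $e^{h_K}\le 1+f\in L^1(Q)$, dominated convergence gives $F(h_K)\to D$ as $K\to\infty$.

Lipschitz functions are dense in $L^1(P+Q)$. After clipping, each $h_K$ is therefore an $L^1(P+Q)$ limit of Lipschitz functions bounded by $K$. On functions bounded by $K$, the functional $F$ is continuous in this norm. So there is a nonrandom sequence of bounded Lipschitz functions along which $F$ tends to $D$. Applying (8) to each of them gives $\liminf_m D_m\ge D$ almost surely. ■

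**REMARK 1:** The lower bound uses none of **a)**–**c)**, and the upper bound does not use **d)**. Condition **a)** can be dropped: every cell holds a sample point, so $\mathcal{M}(\mathcal{A}_m)\le m$, which suffices in (2).

The same proof gives the following stronger statement, which includes the ergodic extension [1, Theorem 2].

**THEOREM 2:** Let $P\ll Q$ be any Borel probability measures on $\mathbb{R}^d$, with $D(P\|Q)=\infty$ allowed. Let $(X_i)$ be stationary and ergodic with marginal $P$, and independent of the i.i.d. sequence $(Y_i)$. Suppose that every cell of $\pi_m(y_1^m)$ holds at least $k_m\ge1$ sample points, that $\log(mS_m)=o(k_m)$, and that **d)** holds. Then (3) holds almost surely.

*Proof:* Lebesgue densities were not used above, and the ergodic theorem replaces the SLLN in (4).

For the upper bound, take $j=\lceil\sqrt{k_m\log(mS_m)}\,\rceil$. Then $\log(mS_m)=o(j)$ and $j=o(k_m)$, so in particular $1\le j\le m$ for large $m$. The right side of (6) again tends to $1$.

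The lower bound is unchanged if $D<\infty$. If $D=\infty$, then $\int h_K\,dP\to\infty$ by monotone convergence of the positive parts, because the negative part of $\log f$ has $P$-integral at most $1/e$. Thus $F(h_K)\to D$ in this case too. ■

¹ This makes the relation $x'\in\pi_m(x|y_1^m)$ jointly measurable. Indeed, it holds exactly when $\hat D_{2,m}$ at $(x,x')$ equals the average of $\hat D_{1,m}$ at $x$ and at $x'$. Since each cell is $\pi_m(Y_i|Y_1^m)$ for some $i$, the quantity $D_m$ and the variables in Lemma 1 and its proof are measurable as well.

## III. Applications

### A. Statistically Equivalent Blocks

Let $d=1$, let $1\le l_m\le m$ be integers, and put $T_m=\lfloor m/l_m\rfloor$. The $l_m$-spacing rule cuts the line just after the order statistics of $Y_1^m$ of ranks $l_m,2l_m,\dots,(T_m-1)l_m$. For samples with ties, we let it return the single cell $\mathbb{R}$. Theorem 3 of [1] covers $l_m$ of order $m^\beta$ with $2/3<\beta<1$. Theorem 2 gives a wider range.

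**THEOREM 3:** Let $Q$ be atomless and $P\ll Q$. If $l_m/\log m\to\infty$ and $l_m/m\to0$, then the $l_m$-spacing estimate satisfies (3) almost surely.

*Proof:* The cells are intervals, so $S_m\le(m+1)^2$. With $k_m=l_m$, only **d)** remains to be checked in Theorem 2.

Almost surely there are no ties, and then each cell holds fewer than $2l_m$ sample points. Inequality (6), with $j$ as in Theorem 2, does not depend on **d)**. It gives $\max_A Q(A)\le4l_m/m$ for all large $m$, almost surely. At most $2R/\gamma+2$ cells longer than $\gamma$ meet $[-R,R]$. Hence the cells longer than $\gamma$ have total $Q$-measure at most

$$Q(\mathbb{R}\setminus[-R,R])+(2R/\gamma+2)\,4l_m/m .$$

Let $m\to\infty$ and then $R\to\infty$. ■

**REMARK 2:** For this particular scheme, the consistency result of [2] asks of the block sizes only that $l_m\to\infty$ and $l_m/m\to0$. Theorem 3 does not improve on that range. It shows that the general argument comes within a logarithmic factor of it.

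## Appendix I: Proof of Lemma 1

*Proof:* Consider the $m+j$ points $Y_1,\dots,Y_{m+j}$. Apply $\pi_m$ to every ordered selection of $m$ of them, and let $\mathcal{T}$ be the set of traces of all the resulting cells on $Y_1^{m+j}$. A trace is determined by its parts in the first $m$ and the last $m$ indices, since $j\le m$. Hence $|\mathcal{T}|\le S_m^2$.

For each ordered $j$-tuple $J$ of distinct indices in $\{1,\dots,m+j\}$, put

$$W_J=\sum_{B\in\mathcal{T}:\ J\subset B}|B|^{-j},$$

where $J\subset B$ means that all entries of $J$ lie in $B$. A set $B$ contains at most $|B|^j$ tuples, so $\sum_J W_J\le|\mathcal{T}|\le S_m^2$.

There are $(m+1)\cdots(m+j)\ge m^j$ tuples. Permuting the i.i.d. points only relabels $\mathcal{T}$, so all the $W_J$ have the same expectation. Therefore

$$\mathbb{E}\,[m^jW_J]\le S_m^2\quad\text{for every }J. \tag{9}$$

Now take $J=(m+1,\dots,m+j)$, condition on $Y_1^m$, and let $A$ be any cell of $\pi_m(Y_1^m)$. With conditional probability $Q(A)^j$, all of $Y_{m+1},\dots,Y_{m+j}$ fall in $A$. In that case the trace of $A$ is a member of $\mathcal{T}$ that contains $J$ and has $mQ_m(A)+j$ elements. Thus

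$$\mathbb{E}\,[m^jW_J\mid Y_1^m]\ge\frac{m^j\,Q(A)^j}{(mQ_m(A)+j)^j}=\left(\frac{Q(A)}{Q_m(A)+j/m}\right)^j .$$

Maximize over $A$, take expectations, and apply (9). ■

## References

[1] J. Silva and S. Narayanan, "Universal consistency of data-driven partitions for divergence estimation," in *Proc. IEEE Int. Symp. Information Theory*, 2007.

[2] Q. Wang, S. R. Kulkarni, and S. Verdú, "Divergence estimation of continuous distributions based on data-dependent partitions," *IEEE Trans. Inf. Theory*, vol. 51, no. 9, pp. 3064–3074, 2005.

[3] G. Lugosi and A. Nobel, "Consistency of data-driven histogram methods for density estimation and classification," *Ann. Statist.*, vol. 24, no. 2, pp. 687–706, 1996.

[4] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, pp. 264–280, 1971.

[5] J. Silva and S. S. Narayanan, "Information divergence estimation based on data-dependent partitions," *J. Statist. Plann. Inference*, vol. 140, 2010.

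[6] J. Silva and S. S. Narayanan, "Non-product data-dependent partitions for mutual information estimation: Strong consistency and applications," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[7] F. Luo and S. Mehrotra, "A concentration result of estimating phi-divergence using data dependent partition," arXiv:1801.00852, 2018.

[8] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, pp. 1–47, 1975.

[9] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*. New York: Wiley, 1997.

[10] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, pp. 5847–5861, 2010.

[11] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, no. 3, pp. 1211–1230, 2008.

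[12] M. Anthony and J. Shawe-Taylor, "A result of Vapnik with applications," *Discrete Appl. Math.*, vol. 47, pp. 207–217, 1993.

[13] F. Portier, "A uniform relative deviation inequality for VC-subgraph classes," arXiv:2607.11719, 2026.
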